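# Improvement Without Gaming: An Exact Criterion and an All-or-Nothing Law in (Fair) Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents facing a classifier can raise their features by genuine improvement or by manipulation, and both actions have uncertain effects. In the model of Alhanouti and Naghizadeh (2025), a threshold can induce improvement, but the agents just below it manipulate whenever manipulation is cheaper. We determine exactly when some monotone, possibly randomized, classifier induces improvement while leaving no agent, at any feature value, with a reason to manipulate. This is possible if and only if some improvement action costs at most its *counterfeiting price*: the least expected cost of imitating its effect by an adaptively stopped sequence of manipulations, with a penalty for falling short. The criterion holds for any number of features, actions and agent types. For one-dimensional scores and high stakes, we then prove an all-or-nothing law under a strict dominance condition. Below a critical ratio of improvement cost to manipulation cost, gaming-free classifiers approach the first-best utility, even under exact demographic parity or equality of opportunity. Above it, they are asymptotically no better than ignoring the score.

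## 1 Introduction

Lenders, employers and schools increasingly decide by algorithm, and applicants adapt to these algorithms. Some adaptations, such as studying or repaying debt, make the applicant more qualified. Others, such as cheating or renting a credit line, change only what the algorithm sees. A designer would like a rule that elicits the first kind and never the second.

Alhanouti and Naghizadeh (2025) study this problem when each action has a fixed cost and adds a *random* boost to the agent's score. They classify the best responses to a threshold policy into three types. All three contain a band of "risk takers" just below the threshold, who manipulate because a small boost is enough for them. Moving the threshold moves this band but does not remove it. This leaves open whether gaming is an artifact of thresholds or an unavoidable companion of improvement.

This paper answers that question over all monotone randomized policies, for any number of features, actions and agent types. Call a policy *gaming-free* if no agent at any feature value manipulates. Theorem 2 shows that a gaming-free policy can induce improvement if and only if some improvement action costs no more than its counterfeiting price. This price is defined through *repeated* manipulation, although each agent acts only once. The reason is that the score one agent reaches by manipulating is the score from which another agent starts, so their incentive constraints chain together. When the criterion fails, Proposition 3 bounds from below the range of scores at which gaming must occur. Our first takeaway is that *improvement must compete with the cheapest sequence of manipulations that imitates it, even if nobody can carry out such a sequence.*

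The main technical difficulty is that gaming-free policies do not form a convex set. An agent may refrain from manipulating because doing nothing is better, or because improving is better. We show that the second reason cannot help to create the *first* improver, which reduces the existence question to a convex problem.

In Section 5, we show that the second reason becomes decisive once a first improver exists. A narrow band of improvers can shield an arbitrarily steep part of the policy from manipulation. This produces a discontinuity at a critical cost ratio $\rho^*$. When stakes are high and improvement dominates manipulation strictly (Assumption 3), the best gaming-free utility jumps at $\rho^*$ from the first best to the value of ignoring the score (Theorem 5). Below $\rho^*$, every monotone policy can be made gaming-free at a vanishing loss, uniformly over unimodal populations and with demographic parity preserved exactly (Theorem 6).

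To summarize, the designer can tell from the costs and boost distributions alone whether improvement can be separated from gaming. Under the conditions just described, the separation is either almost free or costs all the value of the score.

## 2 Related Work

Work on strategic classification began with agents who only manipulate (Hardt et al., 2016). In that setting, randomized acceptance can remove the incentive to manipulate (Braverman and Garg, 2020), while optimal tests may rely on some falsification (Perez-Richet and Skreta, 2022). We borrow the use of gradually rising acceptance probabilities from this literature. For agents who only invest, Augias and Perez-Richet (2023) give conditions under which pass-fail rules are optimal.

Among models with both kinds of action, the closest result is that of Kleinberg and Raghavan (2019). For one agent with divisible effort and deterministic effects, they show that an action can be incentivized exactly when no cheaper combination of actions substitutes for it, and that linear mechanisms suffice. Hermalin and Katz (1991) give an analogous condition for a single agent under moral hazard, in terms of mixtures of actions. Theorem 2 is a counterpart of these results for random effects and agents at every starting point. In this setting, combinations and mixtures must be replaced by adaptively stopped sequences.

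Alon et al. (2020) consider several agents with a common starting point, and show that their heterogeneity can make nonlinear mechanisms necessary. Haghtalab et al. (2020) optimize linear and threshold rules for a population. Ahmadi et al. (2022) give algorithms and hardness results for maximizing true positives with no false positives when effects are deterministic. Recent work deters gaming through additional instruments, such as promotion dynamics (Huang et al., 2026) and audits (Ebrahimi and Franceschetti, 2026). Penn and Patty (2026) show that endogenous labels can reconcile otherwise incompatible fairness criteria. We use only a one-shot acceptance rule. We know of no earlier necessary and sufficient condition for gaming-free improvement with stochastic actions.

Two of our tools are classical. Chaining incentive constraints goes back at least to Rochet (1987). The duality between stopped distributions and superharmonic functions, and the filling scheme used for Proposition 4(iii), come from the theory of Skorokhod embedding (Rost, 1971).

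## 3 Problem Setting and Preliminaries

The firm announces a policy, and each agent then takes at most one action.

### 3.1 The agents and their strategic actions

An agent has features $x\in\mathbb R^d_{\ge0}$, ordered coordinatewise, and one of finitely many types $t$. A type can encode a label and a demographic group. There are finite nonempty sets $\mathcal M$ of manipulation actions and $\mathcal I$ of improvement actions. Type $t$ has access to subsets $\mathcal M_t$ and $\mathcal I_t$, and every action is available to some type. Action $w$ costs $C_w>0$ and moves the agent to $x+B_w$. The boost $B_w\in[0,\beta]^d$ has law $\tau_w$.

**Assumption 1.** Each coordinate of each $B_w$ is either almost surely zero or almost surely positive.

In words, an action affects a fixed set of features, by random amounts.

### 3.2 The firm

A *policy* is a nondecreasing Borel function $\pi:\mathbb R^d_{\ge0}\to[0,1]$, giving the probability of acceptance. Let $\Pi$ be the set of policies. If the firm may treat demographic groups differently, it chooses one policy for each group.

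### 3.3 Agents' utility

Write $P_w\pi(x)=\mathbb E\,\pi(x+B_w)$. An agent receives $\pi(x)$ from doing nothing and $P_w\pi(x)-C_w$ from action $w$. Ties are resolved in favor of improving, and then of doing nothing. Thus $\pi$ is **gaming-free** if, for every type $t$, every $x$ and every $j\in\mathcal M_t$,

$$P_j\pi(x)-C_j\le\max\Big\{\pi(x),\ \max_{i\in\mathcal I_t}\big(P_i\pi(x)-C_i\big)\Big\}.\tag{1}$$

This property does not depend on the distribution of features.

### 3.4 The score model and the firm's utility

Our quantitative results concern the following special case. Here $\le_{st}$ denotes first-order stochastic dominance.

**Assumption 2 (score model).** We have $d=1$, and all boosts have densities. Each agent has a label $y\in\{0,1\}$ and a group $s\in\{a,b\}$. Everyone has the same manipulation action $M$. Improvement costs $C_I\ge C_M$, sets the label to $1$, and has boost $B_I$ if $y=0$ and $B_I^1$ if $y=1$. Moreover,
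$$B_M\le_{st}B_I\le_{st}B_I^1,\qquad m_M:=\mathbb EB_M<m_I:=\mathbb EB_I.$$

This is the model of Alhanouti and Naghizadeh under their cost and boost assumptions, with actions shared across groups as in their experiments. We do not need their likelihood ratio or symmetry assumptions. Let $\bar b_M$ be the essential supremum of $B_M$.

Group $s$ has weight $n_s$, qualification rate $\alpha_s\in(0,1)$, and score densities $G^y_s$. After agents respond, let $r_s$ be the fraction of group $s$ that is accepted, and $\mathrm{FP}_s$ the fraction that is accepted and unqualified. The firm gains $u_+>0$ for each qualified acceptance and loses $u_->0$ for each unqualified one, so its utility is

$$U=\sum_s n_s\big[u_+r_s-(u_++u_-)\mathrm{FP}_s\big].\tag{2}$$

The *first best* is $u_+$, where everyone is qualified and accepted. Demographic parity (DP) requires $r_a=r_b$. Equality of opportunity (EOP) requires equal acceptance rates among agents who are qualified after responding.

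## 4 When Improvement Can Be Separated from Gaming

### 4.1 The counterfeiting price

Consider a fictitious agent who may manipulate repeatedly.

**Definition.** A *campaign* $\gamma$ is an adaptive, possibly randomized rule with finite expected cost $c(\gamma)$. At each step it either stops, or picks some $j\in\mathcal M$, pays $C_j$, and receives a fresh boost with law $\tau_j$. Let $Z_\gamma$ be its total boost. Its *shortfall* relative to $i\in\mathcal I$, and the *counterfeiting price* of $i$, are

$$\Delta_i(\gamma)=\sup_{f\in\Pi}\big\{\mathbb Ef(B_i)-\mathbb Ef(Z_\gamma)\big\},\qquad \kappa_i=\inf_\gamma\big\{c(\gamma)+\Delta_i(\gamma)\big\}.$$

The shortfall is zero exactly when $Z_\gamma$ stochastically dominates $B_i$. For $f\in\Pi$, let $V_f(x)=\sup_\gamma\{\mathbb Ef(x+Z_\gamma)-c(\gamma)\}$ be the value of campaigning from $x$.

**Lemma 1.** For each $i\in\mathcal I$,
$$\kappa_i=\max_{f\in\Pi}\{P_if(0)-V_f(0)\}=\max\big\{P_i\pi(0)-\pi(0):\ \pi\in\Pi,\ P_j\pi-\pi\le C_j\ \ \forall j\in\mathcal M\big\}.$$

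We can now state our main result.

**Theorem 2.** Let Assumption 1 hold.

1. There is a gaming-free policy under which some agent improves if and only if $C_i\le\kappa_i$ for some $i\in\mathcal I$.
2. If $C_i<\kappa_i$, then for every $x_0$ there is a Lipschitz policy with two properties. Every manipulation is strictly worse than doing nothing, at every $x$. Action $i$ is strictly better than doing nothing on a neighborhood of $x_0$.

The proofs for this section are in Appendix A.1. Intuitively, consider an improver who has no other improver above her. Every agent above her prefers doing nothing to manipulating, so no campaign could earn her more than acting once. She also prefers improving to a single manipulation. She therefore prefers it to every campaign, including one that imitates improvement. Such a highest improver need not exist, and the proof replaces her by a limiting argument.

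The theorem has two further implications.

*Group-blind policies pool the means of gaming.* A campaign may use the manipulation actions of all types that face the same policy. Cheap manipulation in one group can therefore rule out gaming-free improvement in another group that cannot manipulate at all.

*Linear scores do not suffice, even for a single type.* Let $B_M=\mathbf 1$ and $B_I=\mathbf 1+Le_J$, with $J$ uniform on $\{1,\dots,d\}$ and $(1+L)C_M\le1$. The policy $\min\{1,C_M\max_r x_r\}$ is gaming-free, and it induces improvement at $0$ whenever $C_I\le(1+L)C_M$. Now consider any nondecreasing function of $\langle v,x\rangle$, with $v\ge0$ and $\sum_r v_r=1$. Along this score, $\lceil1+Lv_J\rceil$ manipulations imitate improvement. Theorem 2 with $d=1$ then requires $C_I\le(2+L/d)C_M$. The ratio of the two bounds tends to $d$ as $L\to\infty$.

### 4.2 How much gaming is unavoidable

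From now on we work in the score model, and write $\kappa$ for the counterfeiting price of improvement by unqualified agents. The impossibility in Theorem 2 is not caused by a negligible set of scores.

**Proposition 3.** Suppose that $C_I>\kappa$ and that the density of $B_M$ is at most $H$. Let $\pi$ be any policy under which some unqualified agent improves. Then the set $\Gamma$ of scores at which unqualified agents manipulate has Lebesgue measure
$$|\Gamma|\ge\frac{C_M(C_I-\kappa)}{H\kappa}.$$
If $B_M\ge\underline b>0$ almost surely, then also
$$|\Gamma|\ge\min\Big\{\frac{\underline b}{2},\ \frac{C_I-\kappa}{H\kappa\lceil2\beta/\underline b\rceil}\Big\}.$$

In particular, if $G^0_s$ is positive everywhere, a positive mass of unqualified agents manipulates.

### 4.3 The critical cost ratio

Let $S_n$ be the sum of $n$ independent manipulation boosts. Let $R(t)=\sum_{n\ge0}\mathbb P(S_n<t)$ be the expected number of manipulations needed to gain at least $t$. Define

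$$\rho^*=\inf\{\mathbb E\sigma:\ \sigma\text{ is a randomized stopping time with }S_\sigma\ge_{st}B_I\}.$$

This number depends only on the two boost distributions.

**Proposition 4.**

(i) $\kappa\le C_M\rho^*$, with equality if $C_MR(\beta)\le1$.

(ii) $m_I/m_M\le\rho^*\le(m_I+\bar b_M)/m_M$.

(iii) Let $\Phi(t)=R(t)-\mathbb ER(t-B_I)$. If $\Phi$ is nondecreasing on $(0,t^*]$ and nonincreasing on $[t^*,\beta]$ for some $t^*\in(0,\beta]$, then $\rho^*=\Phi(t^*)$. If also $C_MR(\beta)\le1$, the policy $1-C_MR(t^*-x)$ attains the maximum in Lemma 1.

Thus, once $C_MR(\beta)\le 1$, unqualified agents can be led to improve without gaming exactly when $C_I/C_M\le\rho^*$. The policy in (iii) deducts from the acceptance probability the expected cost of cheating one's way to the pass mark $t^*$.

## 5 The Firm's Optimal Gaming-Free Policy

We next ask how much utility the firm can earn without gaming. Fix the boosts and a ratio $\rho\ge1$, and let
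$$C_M=\varepsilon,\qquad C_I=\rho\varepsilon,\qquad 0<\varepsilon\le1.$$
Acceptance is worth $1$, so a small $\varepsilon$ means high stakes. Let $U_{\rm GF}(\varepsilon)$ and $U_{\rm all}(\varepsilon)$ be the suprema of (2) over gaming-free policies and over all policies, respectively.

**Assumption 3.** The distribution functions of $B_M$ and $B_I$ differ somewhere in every interval $(0,\eta)$, and $\mathbb P(B_I>\bar b_M)>0$.

In words, improvement dominates manipulation strictly at both ends of the range of boosts. Call $\rho$ *subcritical* if either $\rho\le m_I/m_M$, or Assumption 3 holds and $\rho<\rho^*$.

**Theorem 5 (all or nothing).** Fix any population. For every $\rho$, we have $U_{\rm all}(\varepsilon)\to u_+$ as $\varepsilon\to0$. Moreover:

1. If $\rho$ is subcritical, then $U_{\rm GF}(\varepsilon)\to u_+$. This remains true under an exact DP constraint, or under an exact EOP constraint.
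2. If $\rho>\rho^*$, then for every $\varepsilon$ no unqualified agent improves under any gaming-free policy, and
$$U_{\rm GF}(\varepsilon)\to\sum_s n_s\big(u_+\alpha_s-u_-(1-\alpha_s)\big)_+.$$

The proofs for this section are in Appendix A.2. The last limit is what the firm earns by accepting or rejecting each group wholesale. Under Assumption 3, the theorem covers every $\rho\ne\rho^*$. By comparison, a threshold draws improvers only from an interval of length $\beta$. It therefore stays bounded away from the first best whenever unqualified scores are more widely spread.

Intuitively, a steep ramp makes everyone on it prefer improvement, and the difficulty lies at its upper end, where risk takers appear. When $\rho<\rho^*$, Lemma 1 supplies a gentle final piece of the policy on which nobody manipulates, with a narrow band of improvers just below it. Those improvers occupy exactly the scores at which the ramp would have created risk takers. This piece uses only $O(\varepsilon)$ of acceptance probability, however steep the ramp is.

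### 5.1 Effects of fairness interventions and of the population

Theorem 5 fixes the population before the stakes grow. If scores range over a length of order $1/\varepsilon$ or more, the firm may be unable to motivate everyone, and fairness may be costly. Removing gaming remains almost free in this case too.

**Theorem 6.** Let $\rho$ be subcritical. There is a constant $K$, depending only on $\rho$, $\tau_M$, $\tau_I$ and $\beta$, with the following property. For every $\varepsilon$, every population with unimodal densities $G^0_a,G^0_b$, and every pair of policies $(\pi_a,\pi_b)$, there is a gaming-free pair $(\pi'_a,\pi'_b)$ with
$$U(\pi'_a,\pi'_b)\ge U(\pi_a,\pi_b)-K(u_++u_-)\sqrt\varepsilon.$$
If $(\pi_a,\pi_b)$ satisfies DP, then so does $(\pi'_a,\pi'_b)$, exactly.

Hence gaming-free policies attain the Stackelberg optimum over all monotone policies up to $O(\sqrt\varepsilon)$, with or without DP. Nothing is assumed about the shape of the qualified agents' score densities or about the disparity between the groups.

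## 6 Numerical Illustrations

**Two instances of the same best-response type.** Alhanouti and Naghizadeh treat both of the following as "affordable improvement" (Type 1) instances. They lie on opposite sides of our criterion.

Their FICO calibration has $m_M=0.26$, $m_I=0.65$, $C_M=0.2$ and $C_I=0.3$. Under $\pi(x)=\min\{x/2,1\}$, manipulation gains at most $0.13$, while improvement gains at least $0.325$ at every score in $[0,1]$. Everyone in the population improves, and nobody manipulates.

Their single-group synthetic instance has $m_M=30$, $\bar b_M=50$, $m_I=58$, $C_M=0.1$ and $C_I=0.6$. Proposition 4 gives $\kappa\le0.36<C_I$. No gaming-free policy leads any unqualified agent to improve.

**An exact value.** Let $B_M$ be uniform on $[0,1]$ and $B_I$ uniform on $[1,2]$. Then $\Phi(t)=e^t$ on $(0,1]$ and $\Phi(t)=1+(e-t)e^{t-1}$ on $[1,2]$. Hence $\rho^*=1+e^{e-2}\approx3.05$, close to the ratio of means, which is $3$.

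**Means can be arbitrarily misleading.** Let $B_M$ be uniform on $[1,2]$ with probability $q$, and uniform on $[0,\eta]$ otherwise. Let $B_I=B_M+q^2$. Assumption 3 holds, and $m_I/m_M\le1+q$. A dominating campaign must always gain $q^2$, so $\rho^*\ge R(q^2)$, which tends to $1/q$ as $\eta\to0$. Improvement can thus cost arbitrarily many times as much per expected point, and the first best can still be approached without gaming.

## 7 Conclusion and Future Work

We characterized when a monotone classifier can induce improvement without inducing gaming, and showed that at high stakes the answer has all-or-nothing consequences for the firm.

Our results have three limitations. First, we require the absence of gaming at every score. A firm that knows some scores to be unpopulated can try to place the band of Proposition 3 there. Second, Theorem 5 leaves open the ratio $\rho=\rho^*$ and, when Assumption 3 fails, the range $m_I/m_M<\rho<\rho^*$. Appendix A.3 shows that its first conclusion can fail in that range. Third, Theorem 2 holds in every dimension, but we have determined the firm's utility only in one dimension.

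## Appendix A Supplementary Material

### A.1 Proofs for Section 4

Set $V^{(0)}=f$ and $V^{(n+1)}=\max\{f,\max_{j\in\mathcal M}(P_jV^{(n)}-C_j)\}$. By backward induction, $V^{(n)}$ is the value of campaigning with at most $n$ steps. Costs are positive, so every campaign stops almost surely, and truncation gives $V^{(n)}\uparrow V_f$. Hence $V_f\in\Pi$ and

$$V_f=\max\Big\{f,\ \max_{j\in\mathcal M}(P_jV_f-C_j)\Big\}.\tag{3}$$

Induction on $n$ gives two more facts.

- **(a)** If $f$ is Lipschitz, or depends only on some of the coordinates, the same holds for $V_f$.
- **(b)** If $P_jf-C_j\le f$ for all $j\in\mathcal M$ on an upward closed set, then $V_f=f$ on that set.

#### A.1.1 Proof of Lemma 1

We use the following form of Fan's (1953) minimax theorem. Let $X$ be compact and convex, and let $Y$ be any set. Suppose each $\mathcal L(\cdot,y)$ is affine and continuous, and the family $\{\mathcal L(\cdot,y)\}_{y\in Y}$ is closed under convex combinations. Then $\max_x\inf_y\mathcal L=\inf_y\max_x\mathcal L$.

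For a finite word $\omega$ over $\mathcal M$, let $\tau_\omega$ be the convolution of its boost laws, with the point mass $\delta_0$ for the empty word. Let $\lambda$ be a probability measure that dominates $\tau_i$ and these countably many laws. For every campaign and Borel set $E$, we have $\mathbb P(Z_\gamma\in E)\le\sum_\omega\tau_\omega(E)$. So $\lambda$ also dominates the law of $Z_\gamma$.

The image of $\Pi$ in $L^2(\lambda)$ is convex and bounded. It is also closed, because a convergent sequence has an almost everywhere convergent subsequence, whose pointwise limsup lies in $\Pi$. It is therefore weakly compact.

Put $\mathcal L(f,\gamma)=\mathbb Ef(B_i)-\mathbb Ef(Z_\gamma)+c(\gamma)$. On this set, $\mathcal L(\cdot,\gamma)$ is affine and, by dominated convergence, norm continuous. Its sublevel and superlevel sets are closed and convex, so it is weakly continuous. Randomizing between two campaigns takes convex combinations of $\mathcal L$. Fan's theorem now gives the first equality.

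For the second, (3) shows that $\pi=V_f$ is feasible and satisfies $P_i\pi(0)-\pi(0)\ge P_if(0)-V_f(0)$. Conversely, every feasible $\pi$ has $V_\pi=\pi$ by (b). ∎

#### A.1.2 Proof of Theorem 2

**Sufficiency in part 1.** Take a maximizer $\pi$ of the second problem in Lemma 1. It satisfies (1). Since $P_i\pi(0)-\pi(0)=\kappa_i\ge C_i$, an agent at $0$ with access to $i$ improves.

**Necessity in part 1.** Under a gaming-free policy $\pi$, the set of points at which some type improves is
$$A(\pi)=\Big\{x:\ \max_{i\in\mathcal I}\big(P_i\pi(x)-C_i\big)\ge\pi(x)\Big\}.$$
Consider pairs $(\pi,D)$ such that $\pi$ is gaming-free, $A(\pi)\neq\emptyset$, and $\pi$ depends only on the coordinates in $D\subseteq\{1,\dots,d\}$. By hypothesis there is such a pair. Choose one with $|D|$ minimal, and write $A=A(\pi)$ and $|z|_D=\sum_{r\in D}z_r$.

*Claim.* For every $\eta>0$ there is $x\in A$ such that $|z-x|_D\le\eta$ for all $z\in A$ with $z\ge x$.

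Suppose not. Then $A$ contains a chain $x_0\le x_1\le\cdots$ with $|x_{n+1}-x_n|_D>\eta$, so some coordinate $r\in D$ of $x_n$ tends to infinity. Define
$$\tilde\pi(z)=\lim_n\pi(x_n+z).$$
This is an increasing limit, so $\tilde\pi\in\Pi$. By bounded convergence, $\tilde\pi$ satisfies (1) and $0\in A(\tilde\pi)$. Given $n$ and $u>0$, we have $x_n+ue_r\le x_m$ for all large $m$. Therefore $\tilde\pi(z+ue_r)=\tilde\pi(z)$. So $\tilde\pi$ depends only on $D\setminus\{r\}$, contradicting minimality. This proves the claim.

Fix $\eta$ and such an $x$. The set $W=\{z\ge x:|z-x|_D>\eta\}$ is upward closed and disjoint from $A$. By (1), $P_j\pi-C_j\le\pi$ on $W$ for all $j\in\mathcal M$. Hence $V_\pi=\pi$ on $W$ by (b).

Now apply (3) at $x$. If $|B_j|_D=0$ almost surely, then (a) gives $P_jV_\pi(x)-C_j<V_\pi(x)$, so $j$ does not attain the maximum. For every other $j$, Assumption 1 gives $|B_j|_D>0$ almost surely, and
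$$P_jV_\pi(x)\le P_j\pi(x)+\mathbb P(|B_j|_D\le\eta).$$
Let $o(1)$ denote the largest of these probabilities, which tends to $0$ with $\eta$. Then
$$V_\pi(x)\le\max\Big\{\pi(x),\max_{j\in\mathcal M}\big(P_j\pi(x)-C_j\big)\Big\}+o(1)\le\max_{i\in\mathcal I}\big(P_i\pi(x)-C_i\big)+o(1),$$
where the second step uses (1) and $x\in A$. Lemma 1 with $f=\pi(x+\cdot)$ gives $P_i\pi(x)-V_\pi(x)\le\kappa_i$ for every $i$. Thus $\min_i(C_i-\kappa_i)\le o(1)$. Let $\eta\to0$.

**Part 2.** Let $f$ maximize the first problem in Lemma 1, and put $\delta=(\kappa_i-C_i)/3$. By Lusin's theorem, $f$ is continuous when restricted to some compact $E\subseteq[0,\beta]^d$ with $\tau_i(E)\ge1-\delta$. For $x\in\mathbb R^d$, let
$$f_L(x)=\max_{z\in E}\big(f(z)-L\|(z-x)_+\|_1\big)_+.$$
This function is nondecreasing, Lipschitz, $[0,1]$-valued, and at least $f$ on $E$. By compactness and the monotonicity of $f$, we have $(f_L-f)_+\to0$ pointwise on $\mathbb R^d_{\ge0}$ as $L\to\infty$.

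Only campaigns of cost at most $1$ matter for $V_{f_L}(0)$. Such a campaign takes more than $n$ steps with probability at most $1/(n\min_jC_j)$. Hence
$$V_{f_L}(0)\le V_f(0)+\frac1{n\min_jC_j}+\sum_{|\omega|\le n}\int(f_L-f)_+\,d\tau_\omega.$$
Choose $n$ and then $L$ so that the right side is at most $V_f(0)+\delta$. The function $V=V_{f_L}$, defined on all of $\mathbb R^d$, is Lipschitz. It satisfies $P_jV-V\le C_j$ for all $j\in\mathcal M$, and $P_iV(0)-V(0)\ge\kappa_i-2\delta>C_i$. For small $\delta'>0$, the policy $\pi(x)=(1-\delta')V(x-x_0)$ has both required properties. ∎

#### A.1.3 Proof of Proposition 3

The policy $\pi$ has a limit at infinity, so the set of scores at which unqualified agents improve is bounded. Take such a score $x$ within $\eta$ of its supremum, and put $E=\Gamma\cup(x,x+\eta]$. Let $\psi=P_M\pi-\pi-C_M$. Then $\psi\le1$ everywhere, and $\psi(z)\le0$ for every $z>x$ outside $E$.

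Run a campaign $\gamma$ from $x$, and let $\sigma$ be its number of steps. Telescoping gives
$$\mathbb E\pi(x+S_\sigma)-c(\gamma)=\pi(x)+\sum_{n\ge0}\mathbb E\big[\mathbf 1\{\sigma>n\}\,\psi(x+S_n)\big].$$
The left side is at least $P_I\pi(x)-\Delta_I(\gamma)-c(\gamma)$. On the right, $\pi(x)$ and the term $n=0$ sum to at most
$$\max\{\pi(x),P_M\pi(x)-C_M\}\le P_I\pi(x)-C_I.$$
For $n\ge1$, the event $\{\sigma\ge n\}$ is decided before the $n$th boost. Hence $\mathbb P(\sigma>n,\ x+S_n\in E)\le H|E|\,\mathbb P(\sigma\ge n)$. Summing over $n$,

$$C_I\le c(\gamma)+\Delta_I(\gamma)+H(|\Gamma|+\eta)\,\frac{c(\gamma)}{C_M}.\tag{4}$$

Letting $\eta\to0$ and $c(\gamma)+\Delta_I(\gamma)\to\kappa$ proves the first bound.

For the second, suppose $|\Gamma|<\underline b/2$, take $\eta<\underline b/2$, and let $z\ge x+\underline b$. If $\pi(z+\underline b/2)-\pi(z)>C_M$, then manipulation beats doing nothing throughout $[z-\underline b/2,z]$. No unqualified agent improves there, so this interval lies in $\Gamma$, a contradiction. It follows that $\psi(z)\le C_M\lceil2\beta/\underline b\rceil$ for all $z\ge x+\underline b$. The campaign visits only such scores after its first step. So (4) holds with its last term multiplied by $C_M\lceil2\beta/\underline b\rceil$, which gives the second bound. ∎

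#### A.1.4 Proof of Proposition 4

(i) A dominating campaign has zero shortfall, so $\kappa\le C_M\rho^*$. Conversely, take a campaign with $\sigma$ steps and shortfall $\Delta$. The distribution functions of its outcome $Z$ and of $B_I$ satisfy $F_Z\le F_I+\Delta$. On the lowest $\Delta$-fraction of outcomes, randomizing at an atom if needed, continue manipulating until a further $\beta$ has been gained. On $[0,\beta)$, the new distribution function is $(F_Z-\Delta)_+\le F_I$, so the new outcome dominates $B_I$. Thus $\rho^*\le\mathbb E\sigma+\Delta R(\beta)$. If $C_MR(\beta)\le1$, this gives $C_M\rho^*\le C_M\mathbb E\sigma+\Delta$.

(ii) Wald's identity gives $m_M\mathbb E\sigma=\mathbb ES_\sigma\ge m_I$ for every dominating campaign. For the upper bound, draw an independent copy $B'$ of $B_I$ and stop as soon as $S_n\ge B'$. Then $S_\sigma\le B'+\bar b_M$, and Wald's identity applies again.

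(iii) The function $\psi(x)=-R(t^*-x)$ is bounded and nondecreasing on $x\ge0$. The renewal equation gives $P_M\psi-\psi\le1$. So every dominating campaign satisfies
$$\Phi(t^*)=\mathbb E\psi(B_I)-\psi(0)\le\mathbb E\psi(S_\sigma)-\psi(0)\le\mathbb E\sigma.$$

For the reverse inequality, let $\chi=(\delta_0-\tau_I)*\sum_{n\ge0}\tau_M^{*n}$. Then
$$\chi=\delta_0+\varphi\,dx,\qquad\chi([0,t))=\Phi(t),\qquad\chi-\chi*\tau_M=\delta_0-\tau_I.$$
By hypothesis, $\varphi\ge0$ on $(0,t^*)$ and $\varphi\le0$ on $(t^*,\beta)$, almost everywhere. Identifying $\tau_I$ with its density, $\chi*\tau_M$ has density $\varphi+\tau_I$.

Consider the campaign that takes a first step, continues from $x\in(0,t^*)$ with probability $q=\varphi/(\varphi+\tau_I)$ (with $0/0=0$), and otherwise stops. Let $\mu$ record the expected number of steps taken from each location. It solves $\mu=\delta_0+q\cdot(\mu*\tau_M)$ on $[0,t^*)$. This equation has only one finite solution, because $\tau_M^{*n}([0,t^*))\to0$. The restriction of $\chi$ solves it. Hence $\mathbb E\sigma=\Phi(t^*)$, and $S_\sigma$ has density $\tau_I$ on $(0,t^*)$. For $t^*\le z\le\beta$,
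$$\mathbb P(S_\sigma\ge z)=\int_{[0,t^*)}\mathbb P(B_M\ge z-x)\,d\chi(x)\ge\int_{[0,z)}\mathbb P(B_M\ge z-x)\,d\chi(x)=\mathbb P(B_I\ge z).$$
So $S_\sigma\ge_{st}B_I$ and $\rho^*=\Phi(t^*)$. Finally, if $C_MR(\beta)\le1$, then $1+C_M\psi$ is feasible in Lemma 1 and has value $C_M\rho^*=\kappa$. ∎

### A.2 Proofs for Section 5

We describe policies through their increments. For a finite measure $\mu$ on $\mathbb R$, put $\pi_\mu(x)=\varepsilon\mu((-\infty,x])$. Adding a constant to a policy changes no best response, so we check the range $[0,1]$ at the end of each construction.

Let $k=F_M-F_I$ be the difference of the distribution functions of $B_M$ and $B_I$. It is continuous and nonnegative, vanishes outside $(0,\beta)$, and has integral $m_I-m_M$. Define
$$g_\mu(x)=\mathbb E\,\mu\big((x,x+B_M]\big),\qquad h_\mu(x)=\int k(\theta-x)\,d\mu(\theta).$$
For an unqualified agent at $x$, manipulation raises the acceptance probability by $\varepsilon g_\mu(x)$, and improvement raises it by $\varepsilon(g_\mu+h_\mu)(x)$. Therefore she

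$$\text{improves iff }\ h_\mu\ge\rho-1\text{ and }g_\mu+h_\mu\ge\rho,\qquad\text{manipulates iff }\ g_\mu>1\text{ and }h_\mu<\rho-1.\tag{5}$$

Both $g_\mu(x)$ and $h_\mu(x)$ increase with $\mu$ and depend only on $\mu$ in the *window* $(x,x+\beta]$. A qualified agent gains at least as much from improving, so she manipulates only where an unqualified agent does. Put
$$p=\max\Big\{\frac{\rho}{m_I},\ \frac{\rho-1}{m_I-m_M}\Big\}.$$
By (5), an agent improves whenever $\mu\ge p\,\mathrm{Leb}$ on her window.

#### A.2.1 Shielding a ramp

**Lemma 7.** Let $\rho$ be subcritical. There is a constant $K_0$, independent of $\varepsilon$, with the following property. For all $v\le w$ there is a measure $\nu$ on $[v-\beta,w+2\beta]$, of mass at most $K_0$, such that for every finite measure $\mu\ge p\,\mathrm{Leb}|_{[v,w]}$ supported on $[v,w]$, under $\pi_{\mu+\nu}$ nobody manipulates and everyone in $[v,w]$ improves.

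We call $\nu$ the *shield* of $[v,w]$.

*Proof.* In both cases below, $\nu$ has a constant density $q\ge p$ on $[v-\beta,v]\cup[w,w+\beta]$. So every agent in $[v-\beta,w]$ improves. It remains to treat the other agents, whose windows miss $[v,w]$.

*Case $\rho\le m_I/m_M$.* Here $pm_M\le1$. Take $q=p$ and add nothing else. The other agents have $g\le pm_M\le1$ and do not manipulate.

*Case $\rho<\rho^*$ under Assumption 3.* Apply Lemma 1 and Proposition 4(i) with the auxiliary manipulation cost $c_0=1/R(\beta)$. Dividing the maximizer by $c_0$ gives a nondecreasing $V:\mathbb R_{\ge0}\to[0,R(\beta)]$ with
$$P_MV-V\le1,\qquad P_IV(0)-V(0)=\rho^*.$$
Let $\xi$ be the Stieltjes measure of $V$, restricted to $(0,\beta]$. Since the boosts have densities,
$$g_\xi(x)\le P_MV(x)-V(x)\le1\quad(x\ge0),\qquad h_\xi(0)=P_IV(0)-P_MV(0)\ge\rho^*-1.$$
The function $h_\xi$ is continuous, so $h_\xi>\rho-1$ on $[-\eta,0]$ for some $\eta\in(0,\beta)$. By Assumption 3, we can choose $q\ge p$ with
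$$q\int_0^\eta k\ge\rho-1,\qquad q\int_{\bar b_M}^\beta k\ge\rho-1.$$
Put $z=w+\beta$, and include in $\nu$ the translate of $\xi$ by $z$. We check (5) for the remaining scores.

- If $x\ge z$, the window contains only mass from the translate of $\xi$, so $g\le1$.
- If $z-\eta\le x<z$, then $h\ge h_\xi(x-z)>\rho-1$.
- If $w<x<z-\eta$, then $h\ge q\int_0^\eta k\ge\rho-1$.
- If $x=v-\beta-t$ with $0<t<\bar b_M$, then $h\ge q\int_t^\beta k\ge\rho-1$.
- If $x\le v-\beta-\bar b_M$, then $g=0$.

None of these agents manipulates. Take $K_0=2q\beta+R(\beta)$. ∎

#### A.2.2 Proof of Theorem 5

Put $L=\varepsilon^{-1/2}$.

*Part 1.* Let $\mu=p\,\mathrm{Leb}|_{[0,L]}$, let $\nu$ be the shield of $[0,L]$, and put $\delta=\varepsilon(pL+K_0)$, which tends to $0$. For small $\varepsilon$, give both groups the policy $1-2\delta+\pi_{\mu+\nu}$. It is gaming-free, takes values in $[1-2\delta,1-\delta]$, and makes everyone with $x\le L$ improve. So $r_s\to1$, $\mathrm{FP}_s\to0$ and $U\to u_+$.

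The two groups' selection rates differ by at most $\delta$, as do their true positive rates. Adding a constant $c\in[0,\delta]$ to one group's policy raises each of its two rates by exactly $c$. A suitable $c$ therefore achieves DP, or EOP, exactly.

*The limit of $U_{\rm all}$.* For any $\rho$, the same argument applies with $\mu=p\,\mathrm{Leb}|_{[0,L+\beta]}$ and no shield, except that the policy need not be gaming-free.

*Part 2.* Proposition 4(i) gives $\kappa\le\varepsilon\rho^*<C_I$. Let $\pi$ be gaming-free. Theorem 2, applied to the unqualified type alone, shows that no unqualified agent improves. Then (1) gives $P_M\pi-\pi\le\varepsilon$ everywhere, so $V_\pi=\pi$. The campaign that manipulates until it has gained $t$ shows that $\pi(t)-\pi(0)\le\varepsilon R(t)$.

Let $X$ be the initial score in group $s$. The firm's utility from that group differs from $\pi(0)\big(u_+\alpha_s-u_-(1-\alpha_s)\big)$ by at most
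$$(u_++u_-)\,\mathbb E\min\{1,\varepsilon R(X+\beta)\}.$$
This bound does not depend on $\pi$, and it tends to $0$. The constant policies $0$ and $1$ are gaming-free, and choosing the better one for each group attains the stated limit. ∎

#### A.2.3 Proof of Theorem 6

Put
$$N=\lceil\varepsilon^{-1/2}\rceil,\qquad K_1=5p\beta+K_0,\qquad\eta=\frac1N+NK_1\varepsilon+\rho\varepsilon.$$
Then $\eta=O(\sqrt\varepsilon)$, and $\eta$ does not depend on the population. If $5\eta>1$, rejecting everyone loses at most $5\eta u_+$ and satisfies DP. So assume $5\eta\le1$.

Fix a group and drop its index. Let its policy $\pi$ have selection rate $r$ and false positive mass $\mathrm{FP}$. We construct a gaming-free $\pi'$ with

$$r'=(r-6\eta)_+,\qquad\mathrm{FP}'\le\mathrm{FP}+5\eta.\tag{6}$$

This suffices. By (2), the loss is at most $11\eta(u_++u_-)$, and equal selection rates remain equal.

Scores and boosts have densities, so we may take $\pi$ to be right-continuous. Let $A$ be the set of scores at which unqualified agents improve under $\pi$.

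**Step 1: a small rise supports few improvers.** Let $x_i=\inf\{x\ge0:\pi(x)\ge i/N\}$ for $0\le i<N$, and let $x_N=\infty$. The blocks $Q_i=[x_i,x_{i+1})$, some possibly empty, partition $\mathbb R_{\ge0}$. On $Q_i$ we have $i/N\le\pi\le(i+1)/N$.

Let $\mu_i$ be the restriction of $d\pi/\varepsilon$ to $(x_i,x_{i+1})$. Its mass satisfies $\|\mu_i\|\le1/(N\varepsilon)$. By Fubini's theorem,
$$\int_{\mathbb R}(g_{\mu_i}+h_{\mu_i})=m_I\|\mu_i\|,\qquad\int_{\mathbb R}h_{\mu_i}=(m_I-m_M)\|\mu_i\|.$$
Agents in $[x_i,x_{i+1}-\beta)$ have their windows inside $(x_i,x_{i+1})$. By (5), the improvers among them have Lebesgue measure at most $\|\mu_i\|/p$. Therefore
$$|A\cap Q_i|\le\ell:=\frac1{N\varepsilon p}+\beta.$$

**Step 2: gather the improvers into intervals.** The density $G^0$ is unimodal, so its superlevel sets within $Q_i$ are intervals. Among subsets of $Q_i$ of a given finite length, an interval therefore has the largest $G^0$-mass. For each $i$ with $x_i<\infty$, choose a closed interval $J_i\subseteq[x_i,x_{i+1}]$ of length $\min\{\ell,|Q_i|\}$, possibly a point, such that

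$$\int_{J_i}G^0\ge\int_{A\cap Q_i}G^0.\tag{7}$$

**Step 3: build gaming-free policies.** For each $0\le j\le N$, construct a measure as follows.

1. For each $i\ge j$ with $x_i<\infty$, spread mass $p\ell=1/(N\varepsilon)+p\beta$ uniformly on $J_i$. This gives density at least $p$, or an atom if $J_i$ is a point.
2. Fill every gap of length at most $4\beta$ between consecutive intervals with density $p$.
3. Add the shield of each maximal interval so formed.

Let $\pi_j$ be $\varepsilon$ times the distribution function of this measure. The maximal intervals are more than $4\beta$ apart. After shielding they are still more than $\beta$ apart, so each window meets at most one of them. By Lemma 7, $\pi_j$ is gaming-free, and everyone in $\bigcup_{i\ge j}J_i$ improves.

Let $x\in Q_l$. The intervals $J_i$ with $i<l$ lie weakly below $x$, and those with $i>l$ lie strictly above it. So the masses $1/(N\varepsilon)$ contribute between $(l-j)_+/N$ and $(l+1-j)_+/N$ to $\pi_j(x)$. The same range contains $(\pi(x)-j/N)_+$. All other mass totals at most $NK_1$. Hence

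$$\big\|\pi_j-(\pi-j/N)_+\big\|_\infty\le\eta-\rho\varepsilon.\tag{8}$$

Let $j_0=\lceil4N\eta\rceil$, so that $4\eta\le j_0/N\le5\eta$. For $j\ge j_0$, (8) gives $0\le\pi_j\le1-3\eta$.

**Step 4: match the selection rate.** For a policy $f$, let $\Lambda(f)$ be the selection rate that would result if everyone improved. This is the expectation of $f$ under a fixed probability measure. By stochastic dominance, no action is accepted more often than improvement. A best response is accepted at most $C_I$ less often. So the actual selection rate of $f$ lies in $[\Lambda(f)-\rho\varepsilon,\Lambda(f)]$.

By (8), the selection rate $r_j$ of $\pi_j$ is therefore within $\eta$ of $\Lambda((\pi-j/N)_+)$. It follows that
$$r_{j_0}\ge(r-6\eta)_+,\qquad|r_{j+1}-r_j|\le3\eta,\qquad r_N=0.$$
Take the first $j\ge j_0$ with $r_j\le(r-6\eta)_+$. Then $c=(r-6\eta)_+-r_j$ lies in $[0,3\eta]$. So $\pi'=\pi_j+c$ is a gaming-free policy with the selection rate required in (6).

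**Step 5: bound the false positives.** By (8), $\pi'\le4\eta$ on $Q_i$ for $i<j$, and $\pi'\le i/N+5\eta$ on every $Q_i$. Under $\pi'$, an agent who remains unqualified does nothing and lies outside $\bigcup_{i\ge j}J_i$. Using (7),
$$\mathrm{FP}'\le5\eta+(1-\alpha)\sum_{i\ge j}\frac iN\int_{Q_i\setminus J_i}G^0\le5\eta+(1-\alpha)\sum_{i}\frac iN\int_{Q_i\setminus A}G^0\le5\eta+\mathrm{FP}.$$
The last step holds because, under $\pi$, an unqualified agent in $Q_i\setminus A$ remains unqualified and is accepted with probability at least $i/N$. This proves (6). ∎

### A.3 Impact of relaxing Assumption 3

Let $B_M$ be uniform on $[1,1.01]$, let $B_I$ be uniform on $[1.01,1.02]$, and let $\rho=3/2$. A dominating campaign needs two steps, and two suffice, so $\rho<\rho^*=2$. The kernel $k$ vanishes outside $(1,1.02)$ and has integral $0.01$.

Let $\pi$ be gaming-free and put $\mu=d\pi/\varepsilon$. Suppose that $\mu((z,z+\frac12])>1$ for some $z\ge1$. Then $g_\mu>1$ on $[z-\frac12,z]$, which forces $h_\mu\ge\frac12$ there. Integrating gives $\mu((z+\frac12,z+\frac32])\ge25$. So one of the next two half-unit intervals again has mass greater than $1$. Repeating this argument contradicts the finiteness of $\mu$.

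Hence $\mu((2,3.5])\le3$ and $\int_1^2h_\mu\le0.03$. The unqualified improvers in $[1,2]$ thus have measure at most $0.06$, for every $\varepsilon$. If unqualified scores are uniform on $[1,2]$, then $U_{\rm GF}$ stays bounded away from $u_+$. Assumption 3 therefore cannot simply be dropped from Theorem 5.
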